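\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{Density of asymptotic gradients\\ on Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a convex function $f$ on $\RR^n$, the gradients and the domain of the conjugate $f^*$ are dense in the set $B(f^\infty)$ cut out by the recession function. Hirai (2022) extended these notions to Hadamard spaces and left open whether density persists, even on symmetric spaces. We prove that it does for every continuous convex function on a symmetric space of nonpositive curvature, and on every proper Hadamard space whose boundary cone has an extension property and a regularity property. Moreover, the infimum of the gradient norm of a Busemann perturbation of $f$ equals the distance to the perturbations that have a minimizer. Hirai's equivalence of three scalability conditions thus extends from Kempf-Ness functions to all convex functions whose conjugate has closed domain. For general Hadamard manifolds the answer is negative, and neither of the two properties can be dropped.
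\end{abstract}

Keywords: Hadamard space, recession function, Legendre-Fenchel conjugate, relative interior, Busemann function, symmetric space, Euclidean building, operator scaling

\section{Introduction}

{\em Operator scaling} and its generalizations~\cite{BFGOWW,Franks,GGOW} ask whether a geodesically convex function stays bounded below after a perturbation that plays the part of a linear function. Hirai~\cite{H22} developed a convex analysis on {\em Hadamard spaces} for this question, and showed that the Kempf-Ness functions of invariant theory behave like Euclidean convex functions. We study how far this remains true for arbitrary convex functions.

The Euclidean model is as follows. Let $f:\RR^n\to\RR$ be a smooth convex function with conjugate $f^*$ and recession function $f^\infty$. Let $B(f^\infty)$ be the set of $p$ with $\langle u,p\rangle\le f^\infty(u)$ for all $u$. Then
\begin{equation}\label{eq:chain0}
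\ri B(f^\infty)\subseteq\nabla f(\RR^n)\subseteq\dom f^*\subseteq B(f^\infty);
\end{equation}
see~\cite[Sections 13 and 23]{Rock}. The relative interior of a convex set is dense in it, so all four sets have the same closure.

On a Hadamard manifold $M$, the vector $p$ becomes a point of the cone $CM^\infty$ over the boundary at infinity, with its Tits cone metric $d^\infty$. The function $-\langle p,\cdot\rangle$ becomes the {\em Busemann function} $b_p$. The gradient becomes the {\em asymptotic gradient} $\nabla^\infty f(x)$, the unique $p$ for which $x$ minimizes $f+b_p$. Consider the following conditions on $p$:
\begin{itemize}
\item[(a)] $\inf_{x\in M}\|\nabla(f+b_p)(x)\|=0$.
\item[(a$'$)] $\inf_{x\in M}d^\infty(\nabla^\infty f(x),p)=0$.
\item[(b)] $\inf_{x\in M}(f+b_p)(x)>-\infty$, that is, $p\in\dom f^*$.
\item[(c)] $p\in B(f^\infty)$.
\end{itemize}
In $\RR^n$ they are equivalent whenever $\dom f^*$ is closed. Building on Kapovich, Leeb, and Millson~\cite{KLM}, Hirai proved (a)$\,\Leftrightarrow\,$(c) on every Hadamard manifold. He added (b) for Kempf-Ness functions by means of invariant theory~\cite[Theorems 2.24 and 3.15]{H22}. He obtained (\ref{eq:chain0}) with the interior in place of $\ri$, and left open whether
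\begin{equation}\label{eq:question}
\overline{\dom f^*}=B(f^\infty).
\end{equation}
On a symmetric space he proved this inside each Weyl chamber in which $B(f^\infty)$ has an interior point~\cite[Proposition 2.28]{H22}. The Euclidean argument does not carry over, because $B(f^\infty)$ need not be convex. For example, if $f$ is a Busemann function on the hyperbolic plane, then $B(f^\infty)$ is an uncountable discrete set.

Later work sharpened (a)$\,\Leftrightarrow\,$(c). Hirai and Sakabe~\cite{HS} expressed $\inf\|\nabla f\|$ through $f^\infty$. Hirai~\cite{H25} replaced the norm by a holonomy-invariant convex function on a class of manifolds that includes products of positive definite cones. Do\u{g}an, Sakabe, and Walter applied this duality to tensors~\cite{SDW}, and gave a descent method for such objectives on all Hadamard manifolds~\cite{DSW}. These results control invariant functions of the gradient, such as its norm or spectrum. They do not locate $\nabla^\infty f(x)$ in the metric $d^\infty$, and they do not decide (\ref{eq:question}). The conjugates studied in~\cite{BCM,GLLN} use different couplings.

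Our aim is to settle (\ref{eq:question}) and to determine when the four conditions are equivalent. The main result (Theorem~\ref{thm:main}) implies that, on every symmetric space of nonpositive curvature and for every smooth convex $f$,
\begin{equation}\label{eq:intro}
\inf_{x\in M}\|\nabla(f+b_p)(x)\|
=d^\infty(p,\nabla^\infty f(M))=d^\infty(p,\dom f^*)=d^\infty(p,B(f^\infty)).
\end{equation}
Hence (\ref{eq:question}) holds, (a), (a$'$), and (c) are always equivalent, and (b) joins them when $\dom f^*$ is closed.

The paper is organized as follows. Section~\ref{sec:proper} treats continuous convex functions on proper Hadamard spaces. We define a relative interior of $B(f^\infty)$ for which (\ref{eq:chain0}) always holds. We show that the distance to $B(f^\infty)$ is realized, and equals the largest violation of its inequalities, exactly when geodesics in the boundary cone extend. Under one further regularity condition we prove that the relative interior is dense.

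Section~\ref{sec:manifold} turns to Hadamard manifolds. There density always holds in a weaker topology. But (\ref{eq:question}) can fail, even for smooth $f$ with $\dom f^*$ closed. We give one counterexample for each of our two hypotheses.

In Section~\ref{sec:symmetric} we exhibit, for symmetric spaces, an explicit open dense subset of $B(f^\infty)$ consisting of asymptotic gradients. We also extend (\ref{eq:intro}) from the norm to every convex function invariant under the Weyl group. Section~\ref{sec:scaling} gives the consequences for scaling problems.

\section{Asymptotic gradients on Hadamard spaces}

\subsection{Proper Hadamard spaces}\label{sec:proper}

Let $X$ be an unbounded Hadamard space that is {\em proper}, i.e., has compact closed balls. Fix $x_0\in X$ and a continuous convex function $f:X\to\RR$. We follow the notation of~\cite{H22} and refer to~\cite{BH} for background.

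\subsubsection{The boundary cone and recession functions}

The boundary $X^\infty$ is the set of asymptotic classes of unit-speed rays. The angle $\angle(\xi,\xi')\in[0,\pi]$ between the classes of rays $c,c'$ is a metric, and satisfies
\begin{equation}\label{eq:angle}
2\sin(\angle(\xi,\xi')/2)=\lim_{t\to\infty}d(c(t),c'(t))/t
\end{equation}
\cite[II.9.8]{BH}. The cone $CX^\infty$ consists of the points $p=\alpha\xi$ with $\alpha\ge0$ and $\xi\in X^\infty$. We put $\|p\|:=\alpha$ and
\[
\langle p,q\rangle:=\|p\|\|q\|\cos\angle(p,q),\qquad
d^\infty(p,q)^2:=\|p\|^2+\|q\|^2-2\langle p,q\rangle .
\]
With this metric $CX^\infty$ is a Hadamard space. The sum $p+q$ is twice the midpoint of $p$ and $q$. The rays through $p$ and $q$ span a convex set isometric to a convex cone in the plane, where $+$ and $\langle\,,\rangle$ have their usual meaning~\cite[Section 2.1.1]{H22}. In particular, $d^\infty(p+q,p)=\|q\|$.

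Each $p$ is represented by a unique ray $c_p$ of speed $\|p\|$ starting at $x_0$. Pointwise convergence of these rays defines the {\em standard topology}, in which $X^\infty$ is compact and metrizable. We write $u_n\rightharpoonup u$ for convergence in this topology. Unless stated otherwise, topological terms refer to $d^\infty$.

The Busemann function $b_p(x):=\|p\|\lim_{t\to\infty}(d(x,c_p(t))-\|p\|t)$ is convex. The conjugate and the recession function of $f$ are
\[
f^*(p):=\sup_{x\in X}\{-b_p(x)-f(x)\},\qquad
f^\infty(u):=\sup_{t>0}\frac{f(c(t))-f(c(0))}{t},
\]
where $c$ is any ray representing $u$. The last supremum is also the limit as $t\to\infty$.

\begin{Lem}\label{lem:basic}
For $u,v,p,q\in CX^\infty$ the following hold.
\begin{itemize}
\item[(1)] $f^\infty$ is positively homogeneous, and $f^\infty(u+v)\le f^\infty(u)+f^\infty(v)$.
\item[(2)] $b_p^\infty(u)=-\langle u,p\rangle$ and $\langle u,p+q\rangle\ge\langle u,p\rangle+\langle u,q\rangle$. Thus $\langle u,\cdot\rangle$ is concave.
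\item[(3)] $|\langle u,p\rangle-\langle u,q\rangle|\le\|u\|\,d^\infty(p,q)$.
\item[(4)] In the standard topology, $f^\infty$ is lower semicontinuous and $\langle\cdot,p\rangle$ is upper semicontinuous.
\end{itemize}
\end{Lem}
\begin{proof}
(1) and (2) are \cite[Theorem 2.11, Lemmas 2.3 and 2.12]{H22}. For (3), the triangle inequality for angles shows that $p\mapsto\|p\|(\cos\angle(u,p),\sin\angle(u,p))\in\RR^2$ is nonexpansive. For (4), $f^\infty$ is a supremum of continuous functions of $c_u$, and the same applies to $b_p^\infty$.
\end{proof}

Define the {\em violation} of $p$ and the set $B=B(f^\infty)$ by
\[
\delta(p):=\max\Big\{0,\ \sup_{u\in X^\infty}\big(\langle u,p\rangle-f^\infty(u)\big)\Big\},\qquad
B:=\{p\mid\delta(p)=0\}.
\]
By (4) and compactness the supremum is attained, so $\delta(p)$ is finite. By (3), $\delta$ is $1$-Lipschitz. Hence $B$ is closed and $\delta(p)\le d^\infty(p,B)$.

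Let $\partial^\infty f(X)$ be the set of $p$ for which $f+b_p$ has a minimizer. If $f$ is a smooth function on a Hadamard manifold, this is the range of $\nabla^\infty f$, where $\nabla^\infty f(x)$ is the class of the ray $t\mapsto\exp_xt\nabla f(x)$~\cite[Lemma 2.19]{H22}.

\subsubsection{Relative interior}

For $p\in B$, let
\[
Z(p):=\{u\in X^\infty\mid\langle u,p\rangle=f^\infty(u)\}
\]
be the set of tight inequalities. We define the {\em relative interior} by
\[
\ri B:=\{p\in B\mid\text{for each $z\in Z(p)$ there is $u\in Z(p)$ with $\langle u,z\rangle<0$}\}.
\]
If $X=\RR^n$, the condition says that the normal cone of $B$ at $p$ is a linear subspace, so we recover the usual notion. The quasi relative interior of Borwein and Lewis~\cite{BL} has a similar description.

The next lemma is a known radius bound; see~\cite[Section 4.1]{Eb} and~\cite{CL,FNS}. We include a short proof.

\begin{Lem}\label{lem:center}
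Let $g:X\to\RR$ be a continuous convex function without a minimizer. Then there is $z\in X^\infty$ such that $g^\infty(z)\le0$, and $\langle u,z\rangle\ge0$ for every $u\in X^\infty$ with $g^\infty(u)\le0$.
\end{Lem}
\begin{proof}
Let $\alpha_n\le g(x_0)$ decrease strictly to $\inf g$, and let $x_n$ be the projection of $x_0$ to $L_n:=\{g\le\alpha_n\}$. An accumulation point of $(x_n)$ would be a minimizer. So $d(x_0,x_n)\to\infty$, and a subsequence of the segments $[x_0,x_n]$ converges to a unit-speed ray $c_z$. We have $g\le g(x_0)$ on this ray, whence $g^\infty(z)\le0$.

Suppose $g^\infty(u)\le0$, and let $c_n$ be the ray from $x_n$ to $u$. It stays in $L_n$. Since the projection to $L_n$ is nonexpansive, $d(x_0,c_n(t))\ge t$. Therefore $b_u(x_n)\le b_u(x_0)$. By convexity, $b_u\le b_u(x_0)$ on $[x_0,x_n]$ and hence on $c_z$. Thus $-\langle u,z\rangle=b_u^\infty(z)\le0$.
\end{proof}

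\begin{Prop}\label{prop:chain}
$\ri B\subseteq\partial^\infty f(X)\subseteq\dom f^*\subseteq B$.
\end{Prop}
\begin{proof}
Let $g:=f+b_p$, so that $g^\infty=f^\infty-\langle\cdot,p\rangle$. For $p\in B$, the set of $u\in X^\infty$ with $g^\infty(u)\le0$ is $Z(p)$. So Lemma~\ref{lem:center} gives the first inclusion. The second is clear. The third holds because $g^\infty\ge0$ if $g$ is bounded below.
\end{proof}

The {\em slope} of a convex function $g$ is $|\nabla g|(x):=\sup_{y\ne x}\max\{0,g(x)-g(y)\}/d(x,y)$. For smooth $g$ it is the norm of the gradient, and in that case the following is \cite[Corollary 3.3]{HS}.

\begin{Lem}\label{lem:slope}
$\inf_{x\in X}|\nabla(f+b_p)|(x)=\delta(p)$.
\end{Lem}
\begin{proof}
Let $g:=f+b_p$. If $c$ is the ray from $x$ to $u\in X^\infty$, then $-g^\infty(u)\le g(x)-g(c(1))\le|\nabla g|(x)$. This gives $\ge$. For $\epsilon>0$, the function $g+(\delta(p)+\epsilon)d(\cdot,x_0)$ has a positive recession function on $X^\infty$. By Lemma~\ref{lem:center} it has a minimizer $x$, and there $|\nabla g|(x)\le\delta(p)+\epsilon$.
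\end{proof}

\subsubsection{Distance to $B(f^\infty)$}

Our first hypothesis on $X$ is that one can subtract in the boundary cone:
\begin{itemize}
\item[(E)] For all $p,u\in CX^\infty$ there is $q\in CX^\infty$ with $q+u=p$.
\end{itemize}
This says that every segment $[u,p/2]$ can be prolonged to twice its length. It is therefore the geodesic extension property of $CX^\infty$. It yields an analogue of Moreau's decomposition~\cite{Moreau}.

\begin{Thm}\label{thm:moreau}
The space $X$ satisfies {\rm(E)} if and only if, for every continuous convex $f$ and every $p$, there is $q\in B(f^\infty)$ with $d^\infty(p,q)=\delta(p)$.
\end{Thm}
\begin{proof}
Assume (E). We may suppose $\delta:=\delta(p)>0$. Let $k:=(f+b_p)^\infty$. Then $k\ge-\delta\|\cdot\|$, with equality at some $z\in X^\infty$. For $u\in CX^\infty$ and $t>0$, Lemma~\ref{lem:basic}~(1) gives
\[
-\delta+tk(u)\ge k(z+tu)\ge-\delta\sqrt{1+2t\langle u,z\rangle+t^2\|u\|^2}.
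\]
Letting $t\to0$, we get $k(u)\ge-\delta\langle u,z\rangle$. Choose $q$ with $q+\delta z=p$. Then $d^\infty(p,q)=\delta$, and by Lemma~\ref{lem:basic}~(2),
\[
\langle u,q\rangle\le\langle u,p\rangle-\delta\langle u,z\rangle\le\langle u,p\rangle+k(u)=f^\infty(u).
\]
Hence $q\in B$.

Conversely, let $p$ and $u=\alpha z$ be given, with $\alpha>0$ and $z\in X^\infty$. Put $\beta:=\langle z,p\rangle-\alpha$. Let $f$ be the squared distance to the image of $c_z$, plus $\beta d(\cdot,x_0)$ if $\beta\ge0$, or plus $-\beta b_z$ if $\beta<0$. Then $f^\infty(z)=\beta$, and $f^\infty=\infty$ elsewhere on $X^\infty$. So $\delta(p)=\alpha$, and there is $q$ with $d^\infty(p,q)=\alpha$ and $\langle z,q\rangle\le\langle z,p\rangle-\alpha$.

The set $\{y\mid\langle z,y\rangle\ge\langle z,q\rangle+\alpha\}$ is closed and convex, and its distance from $q$ is at least $\alpha$. It contains $p$ and $q+u$, both at distance $\alpha$ from $q$. Nearest points are unique, so $p=q+u$.
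\end{proof}

In particular, (E) implies that $B$ is nonempty and that $d^\infty(p,B)=\delta(p)$.

\subsubsection{Density of the relative interior}

For a geodesic $\gamma:[0,l]\to CX^\infty$, consider the difference quotients
\[
D_t(u):=\frac{\langle u,\gamma(t)\rangle-\langle u,\gamma(0)\rangle}{t}\qquad(u\in X^\infty,\ 0<t\le l).
\]
They are bounded and monotone in $t$ by Lemma~\ref{lem:basic}, so they converge pointwise as $t\to0$. Our second hypothesis is the following regularity:
\begin{itemize}
\item[(R)] For every geodesic $\gamma$, this convergence is uniform in $u\in X^\infty$.
\end{itemize}

\begin{Thm}\label{thm:main}
Suppose that $X$ satisfies {\rm(E)} and {\rm(R)}. Then $\ri B$ contains a dense $G_\delta$ subset of $B$. Consequently $\overline{\partial^\infty f(X)}=\overline{\dom f^*}=B$, and for every $p\in CX^\infty$,
\begin{equation}\label{eq:main}
\inf_{x\in X}|\nabla(f+b_p)|(x)=d^\infty(p,\partial^\infty f(X))=d^\infty(p,\dom f^*)=d^\infty(p,B)=\delta(p).
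\end{equation}
\end{Thm}

The idea is that a point outside $\ri B$ can be moved within $B$ so as to release one of its tight inequalities. This is impossible at a point where $p\mapsto Z(p)$ is continuous, and such points are generic by the argument of Fort~\cite{Fort}.

\begin{proof}
We begin with a limit property. Suppose $p_n\to p\in B$, $u_n\rightharpoonup u$ in $X^\infty$, and $f^\infty(u_n)\le\langle u_n,p_n\rangle$. By Lemma~\ref{lem:basic} (3) and (4),
\[
f^\infty(u)\le\liminf\langle u_n,p\rangle\le\limsup\langle u_n,p\rangle\le\langle u,p\rangle\le f^\infty(u).
\]
Therefore
\begin{equation}\label{eq:limit}
u\in Z(p)\quad\text{and}\quad\langle u_n,p\rangle\to\langle u,p\rangle.
\end{equation}

Let $K_1,K_2,\dots$ be the standard closures of the members of a countable base of the standard topology of $X^\infty$. By (\ref{eq:limit}), each set $F_j:=\{p\in B\mid Z(p)\cap K_j\ne\emptyset\}$ is closed. Its boundary in $B$ is thus nowhere dense in $B$. Let $G$ be the complement in $B$ of the union of these boundaries. Since $B$ is complete, $G$ is a dense $G_\delta$ subset of $B$ by Baire's theorem. A point of $G$ is interior to every $F_j$ that contains it. Hence:
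\begin{itemize}
\item[($*$)] If $p\in G$, $z\in Z(p)$, and $p_n\to p$ in $B$, then for large $n$ there are $u_n\in Z(p_n)$ with $u_n\rightharpoonup z$.
\end{itemize}

We show $G\subseteq\ri B$. Suppose to the contrary that $p\in G$ and $z\in Z(p)$ satisfy $\langle u,z\rangle\ge0$ for all $u\in Z(p)$. Choose $q$ with $q+z=p$, and let $\gamma(t):=q+(1-t)z$ for $t\in[0,1]$. In the planar cone spanned by $q$ and $z$, we see that $\gamma$ is a geodesic starting at $p$ and that $\gamma(t)+tz=p$. So $D_t(u)\le-\langle u,z\rangle$ by Lemma~\ref{lem:basic}~(2). We claim:
\begin{itemize}
\item[($**$)] If $t_n\to0$, $u_n\rightharpoonup u$, and $\langle u_n,p\rangle\to\langle u,p\rangle$, then $\limsup D_{t_n}(u_n)\le-\langle u,z\rangle$.
\end{itemize}
Indeed, given $\epsilon>0$, (R) provides $t_0$ such that $D_t\le D_{t_0}+\epsilon$ on $X^\infty$ for all $t\le t_0$. By Lemma~\ref{lem:basic}~(4), $\limsup D_{t_0}(u_n)\le D_{t_0}(u)\le-\langle u,z\rangle$. This proves the claim.

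Next we show $\delta(\gamma(t))=o(t)$ as $t\to0$. Otherwise there are $\epsilon>0$, $t_n\to0$, and $u_n\rightharpoonup u$ in $X^\infty$ with
\[
\langle u_n,\gamma(t_n)\rangle-f^\infty(u_n)\ge\epsilon t_n.
\]
Since $f^\infty(u_n)\ge\langle u_n,p\rangle$, this gives $D_{t_n}(u_n)\ge\epsilon$. On the other hand, (\ref{eq:limit}) applies with $p_n=\gamma(t_n)$. So $u\in Z(p)$, and ($**$) gives $\limsup D_{t_n}(u_n)\le-\langle u,z\rangle\le0$. This is a contradiction.

Now let $t_n:=1/n$. By Theorem~\ref{thm:moreau} there are $p_n\in B$ with $d^\infty(p_n,\gamma(t_n))=o(t_n)$. By ($*$) there are $u_n\in Z(p_n)$ with $u_n\rightharpoonup z$, and $\langle u_n,p\rangle\to\langle z,p\rangle$ by (\ref{eq:limit}). Then
\[
0\le\frac{f^\infty(u_n)-\langle u_n,p\rangle}{t_n}=\frac{\langle u_n,p_n\rangle-\langle u_n,p\rangle}{t_n}=D_{t_n}(u_n)+o(1).
\]
By ($**$) the right side has upper limit at most $-\langle z,z\rangle=-1$. This contradiction proves $G\subseteq\ri B$.

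The remaining assertions follow from Proposition~\ref{prop:chain}, Lemma~\ref{lem:slope}, and Theorem~\ref{thm:moreau}.
\end{proof}

The hypotheses hold for symmetric spaces (Section~\ref{sec:symmetric}) and for the following spaces.

\begin{Prop}\label{prop:classes}
Conditions {\rm(E)} and {\rm(R)} hold in each of the following cases.
\begin{itemize}
\item[(1)] $X^\infty$ has more than one point, and is a disjoint union of points and round spheres, with angle $\pi$ between different pieces.
\item[(2)] $X$ is a Hadamard manifold and $X^\infty$ is compact in the angular metric.
\item[(3)] $X$ is a product of two spaces satisfying {\rm(E)} and {\rm(R)}.
\end{itemize}
\end{Prop}
Case (1) covers Hadamard manifolds of curvature at most $-1$, proper Gromov hyperbolic Hadamard spaces with at least two boundary points, and spaces with isolated flats in the sense of~\cite{HK}.
\begin{proof}
(1). The cone consists of rays and Euclidean spaces glued at $0$, so geodesics extend. An initial part of a geodesic $\gamma$ lies in one piece. There $\langle u,\gamma(t)\rangle$ is affine in $t$ if $u$ lies in that piece, and equals $-\|\gamma(t)\|$ otherwise. This gives (R).

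(2). By compactness the two topologies agree, so $CX^\infty$ is homeomorphic to a Euclidean space. A Hadamard space that is a topological manifold has the extension property~\cite[II.5.12]{BH}. Next, $2\langle u,\gamma(t)\rangle=1+\|\gamma(t)\|^2-d^\infty(u,\gamma(t))^2$. By the first variation formula~\cite[II.3.6]{BH}, $\lim_{t\to0}D_t(u)$ is a constant plus $d^\infty(u,\gamma(0))\cos\angle_{\gamma(0)}(u,\gamma(l))$. This is continuous in $u$ by~\cite[II.3.3]{BH}, and (R) follows from Dini's theorem.

(3). The boundary cone of a product is the product of the boundary cones. Sums and geodesics are taken componentwise, and inner products add.
\end{proof}

\subsection{Hadamard manifolds}\label{sec:manifold}

Let $M$ be a Hadamard manifold. In the standard topology, density needs no hypothesis.

\begin{Prop}\label{prop:standard}
Let $f:M\to\RR$ be smooth and convex. For each $p\in B(f^\infty)$ there are points $x_t$ with $\nabla^\infty f(x_t)\rightharpoonup p$ as $t\to\infty$.
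\end{Prop}
\begin{proof}
Let $x_t$ minimize the strongly convex function $h_t:=f+d(\cdot,c_p(t))^2/(2t)$. Put $r_t:=d(x_0,x_t)$ and $g:=f+b_p$. We have
\[
\frac{d(x,c_p(t))^2-t^2\|p\|^2}{2t}\ge\|p\|\big(d(x,c_p(t))-t\|p\|\big)\ge b_p(x).
\]
Together with strong convexity, this gives $r_t^2/(2t)\le h_t(x_0)-h_t(x_t)\le g(x_0)-g(x_t)$. For every $\epsilon>0$, the function $g+\epsilon d(\cdot,x_0)$ is bounded below by Lemma~\ref{lem:center}. Hence $r_t=o(t)$.

Optimality of $x_t$ means $\exp_{x_t}t\nabla f(x_t)=c_p(t)$. The distance between asymptotic rays is nonincreasing, so $q_t:=\nabla^\infty f(x_t)$ satisfies $d(c_{q_t}(t),c_p(t))\le r_t$. By convexity of the metric, $d(c_{q_t}(T),c_p(T))\le Tr_t/t\to0$ for each fixed $T$.
\end{proof}

For $d^\infty$, which is the topology of (\ref{eq:question}), the situation is different.

\begin{Thm}\label{thm:counter}
There are Hadamard manifolds $M_2$ and $M_3$, of dimensions $2$ and $3$, such that $M_2$ satisfies {\rm(R)} and $M_3$ satisfies {\rm(E)}. Each of them carries a smooth convex function $f$ such that $\dom f^*$ is closed and some $p\in B(f^\infty)$ has $d^\infty(p,\dom f^*)=1$.
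\end{Thm}

For this $p$, conditions (a) and (c) hold while (a$'$) and (b) fail.

We construct the manifolds first. Let $\chi(t):=t^2e^{-1/t}$ for $t>0$ and $\chi(t):=0$ otherwise. This function is smooth, convex, and nondecreasing. It satisfies $\chi(t)/t^2\to1$ as $t\to\infty$, and $\chi'(t)\le2t$ for $t\ge0$. Let $M_3$ be $\RR^3$, with coordinates $(r,y,\tau)$ and metric
\[
dy^2+a(y)^2\big(dr^2+w(r,y)^2d\tau^2\big),\qquad a:=1+\chi(-y),\quad w:=\sqrt{1+r^2}+\chi(y).
\]
Let $M_2$ be the totally geodesic surface $\{\tau=0\}$. Write $M$ for either manifold, and put $X:=\{y\ge0\}$ and $S:=\{y=0\}$ in $M$.

In $M_3$, the part $X$ is the warped product of a flat half-plane and $\RR$, with convex warping function $w$. The part $\{y\le0\}$ is the warped product of a half-line and the nonpositively curved surface $S$, with convex warping function $a$. By the curvature formula of Bishop and O'Neill~\cite{BO}, the curvature is nonpositive. The metric dominates the Euclidean one and so is complete. Thus $M_2$ and $M_3$ are Hadamard manifolds.

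The hypersurface $S$ and the level sets of $\tau$ are totally geodesic. Hence $X$ is convex, and each slice $H_\tau$ of $X$ with fixed $\tau$ is a convex flat half-plane. For $\theta\in[0,\pi]$, let $\xi(\theta,\tau)$ be the class of the ray $t\mapsto(t\cos\theta,t\sin\theta,\tau)$. Let $\omega_\pm$ be the ends of the geodesic $\{r=y=0\}$ of $M_3$.

\begin{Lem}\label{lem:boundary}
\begin{itemize}
\item[(1)] Each point of $M^\infty\setminus X^\infty$ has angle $\pi$ with every other point of $M^\infty$.
\item[(2)] For $M=M_3$, the set $X^\infty$ consists of $\omega_\pm$ and the points $\xi(\theta,\tau)$. Each of $\omega_\pm$ has angle $\pi$ with every other point. In the length metric induced by $\angle$, the points $\xi(\theta,\tau)$ form a ladder: two lines $\xi(0,\cdot)$ and $\xi(\pi,\cdot)$, joined by a rung $\xi(\cdot,\tau)$ of length $\pi$ for every $\tau\in\RR$.
\end{itemize}
\end{Lem}
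\begin{proof}
We compute angles by (\ref{eq:angle}). We also use Clairaut's relation: along a geodesic of a warped product, the squared warping function times the speed of the fiber component is constant.

(1). Let $c(t)=(y(t),\sigma(t))\in\RR\times S$ be a ray from $S$ to $\eta\notin X^\infty$. Its distance to $X$ is convex and unbounded, so $-y(t)$ grows linearly. Clairaut's relation gives $|\dot\sigma|_S=O(t^{-4})$. Hence $\sigma(t)$ converges to some $\sigma\in S$, with $a(y(t))\,d_S(\sigma(t),\sigma)\to0$. So $\eta$ is the class of the vertical ray $t\mapsto(-t,\sigma)$.

Let $\sigma'\ne\sigma$ and $\epsilon>0$. A path from $(-t,\sigma)$ to $(-t,\sigma')$ inside $\{y\le-\epsilon t\}$ has length at least $a(-\epsilon t)d_S(\sigma,\sigma')$, which is quadratic in $t$. So for large $t$ the shortest path leaves this region, and has length at least $2(1-\epsilon)t$. Thus distinct vertical rays make angle $\pi$.

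Finally, define a function on $M$ to be the distance from $(0,\sigma)$ on $X$, and to be
\[
(y,\sigma')\mapsto d_S(\sigma,\sigma')-\int_y^0\sqrt{1-a^{-2}}
\]
for $y\le0$. It is $1$-Lipschitz. It equals $t$ along each ray in $X$ from $(0,\sigma)$, and $-t+O(1)$ along the vertical ray. So $\eta$ has angle $\pi$ with every point of $X^\infty$.

(2). On $X$, the distance to the axis $\{r=y=0\}$ is $\rho:=\sqrt{r^2+y^2}$. We have $w\ge m(\rho):=\max\{1,\kappa\rho\}$ for some $\kappa>0$. Along a ray $c$ in $X$ from the origin, the convex function $\rho$ either vanishes or grows linearly. In the first case $c(\infty)=\omega_\pm$. In the second, Clairaut's relation shows that $\tau$ converges along $c$ to some $\tau_0$. Each convex slab $X\cap\{|\tau-\tau_0|\le\epsilon\}$ contains a tail of $c$, and hence the ray from $(0,0,\tau_0)$ to $c(\infty)$. That ray therefore lies in $H_{\tau_0}$, and $c(\infty)=\xi(\theta,\tau_0)$ for some $\theta$.

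The function $\pm\tau-\int_0^\rho\sqrt{1-m^{-2}}$ is $1$-Lipschitz on $X$. It equals $t$ along the axis toward $\omega_\pm$, and $-t+O(1)$ along the rays defining the other points. This proves the assertion on $\omega_\pm$.

Each rung is the boundary of a flat half-plane, and so is isometric to $[0,\pi]$. Let $0<\theta<\pi$ and $\tau'\ne\tau$. For large $t$, a path of length $O(t)$ from $(t\cos\theta,t\sin\theta,\tau)$ to $H_{\tau'}$ must meet $\{y\le\epsilon t\}$, since $w\ge\chi(\epsilon t)$ outside this set. Hence $2\sin(\angle(\xi(\theta,\tau),\xi(\theta',\tau'))/2)\ge\sin\theta$ for all $\theta'$. So a path in the boundary can leave a rung only through its endpoints.

The endpoints lie in the boundary of $S$, whose metric is $dr^2+(1+r^2)d\tau^2$. The distance from $(t,\tau)$ to $(t,\tau')$ differs by at most $|\tau-\tau'|$ from its value in the cone metric $dr^2+r^2d\tau^2$. Thus $\angle(\xi(0,\tau),\xi(0,\tau'))=\min\{\pi,|\tau-\tau'|\}$, and likewise for $\theta=\pi$. Since $r$ is $1$-Lipschitz, $\angle(\xi(0,\tau),\xi(\pi,\tau'))=\pi$. This gives the ladder.
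\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The cone $CM_2^\infty$ is a half-plane with rays attached at $0$. It satisfies (R) by the proof of Proposition~\ref{prop:classes}~(1). In $M_3^\infty$, the ladder has no free ends and every point has an antipode. So geodesics of $CM_3^\infty$ extend locally, and by completeness indefinitely. This is (E).

Let $F:=r^2e^{r^2}-y$ and $D:=\{F\le0\}\subseteq X$. In the part $X$ of $M_3$, the Hessian of $F$ is its Euclidean Hessian plus $w\langle\nabla w,\nabla F\rangle d\tau^2$. Where $F\ge0$ we have
\[
\langle\nabla w,\nabla F\rangle=2r^2\sqrt{1+r^2}\,e^{r^2}-\chi'(y)\ge2F\ge0.
\]
Hence $\chi(F)$ is convex on $X$, and its zero set $D$ is convex, in $M_3$ and so also in $M_2$. Put $f:=\chi(d(\cdot,D))$. This function is convex. It is smooth because $D$ is convex with smooth boundary and $\chi$ vanishes to infinite order at $0$.

On $M^\infty$, the function $f^\infty$ is $0$ on $D^\infty$ and $\infty$ elsewhere. The set $D^\infty$ consists of the points $\xi(\pi/2,\tau)$ and, in $M_3$, of $\omega_\pm$. All of them have angle at least $\pi/2$ with $p:=\xi(0,0)$. So $p\in B(f^\infty)$.

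It remains to compute $\dom f^*$. It contains $0$, since $f\ge0$. If $q\notin CX^\infty$, then $\langle u,q\rangle=-\|q\|<0$ for $u\in D^\infty$. So $q\in B(f^\infty)$ and $Z(q)=\emptyset$, and $q\in\dom f^*$ by Proposition~\ref{prop:chain}.

If $q=\alpha\xi(\theta,\tau)$ with $\alpha>0$, then on $H_\tau$ the function $b_q$ is $-\alpha(r\cos\theta+y\sin\theta)$ plus a constant. It is unbounded below on $D\cap H_\tau$, where $f=0$. If $q=\alpha\omega_\pm$, then $b_q$ is unbounded below on the axis, which lies in $D$. Therefore
\[
\dom f^*=\{0\}\cup(CM^\infty\setminus CX^\infty).
\]
By Lemma~\ref{lem:boundary}~(1), this set is closed and has distance $1$ from $p$.
\end{proof}

\subsection{Symmetric spaces}\label{sec:symmetric}

Let $M$ be a symmetric space of nonpositive curvature, possibly with a Euclidean factor. Let $f:M\to\RR$ be smooth and convex. We use the standard building structure of $CM^\infty$; see~\cite[Chapter 3]{Eb} and~\cite[Section 2.3]{H22}.

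The cone is a union of {\em apartments}. These are convex subcones isometric to $\RR^d$, in which $+$ and $\langle\,,\rangle$ are Euclidean. Each apartment is divided into finitely many polyhedral cones, the {\em Weyl chambers}, by the walls of a reflection group $W$. Fix a chamber $C_0\subseteq\RR^d$. The {\em type} map $s:CM^\infty\to C_0$ restricts to an isometry on every chamber, and is continuous in the standard topology. Any two chambers lie in a common apartment. Any two apartments are related by a type-preserving isometry that fixes their intersection. We need two consequences.
\begin{itemize}
\item[(B1)] Identify an apartment with $\RR^d$, preserving types. On each of its chambers, $\langle u,\cdot\rangle$ is a linear function whose gradient lies in the orbit $Ws(u)$.
\item[(B2)] Every point sufficiently close to $p$ lies in a relatively open face whose closure contains $p$.
\end{itemize}
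For (B1), compute in an apartment containing $u$ and the chamber. For (B2), compute in an apartment containing both points. The distance from $p$ to the closed faces of that apartment that miss $p$ is positive and depends only on $s(p)$.

Condition (E) holds, since we can form $p-u$ in an apartment. Condition (R) holds by (B1), since an initial part of any geodesic lies in a chamber. So Theorem~\ref{thm:main} applies. In this setting the generic points can be made explicit. Call $p\in B$ {\em flat} if some neighborhood of $p$ in $B$ lies in a chamber and is an open subset of an affine subspace there.

\begin{Thm}\label{thm:symmetric}
The flat points form an open dense subset of $B(f^\infty)$, and each of them is an asymptotic gradient of $f$. Formula {\rm(\ref{eq:intro})} holds. Conditions {\rm(a)}, {\rm(a$'$)}, and {\rm(c)} are equivalent for every $p$. They are equivalent to {\rm(b)} for every $p$ if and only if $\dom f^*$ is closed.
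\end{Thm}
\begin{proof}
Only the first sentence does not follow directly from Theorem~\ref{thm:main}. Openness is clear. Let $U$ be an open set meeting $B$. Among the relatively open faces meeting $U\cap B$, let $\Phi$ have the largest dimension. By (B2), $B$ coincides with $B\cap\Phi$ near each point of $U\cap B\cap\Phi$. By (B1), $B\cap\Phi$ is convex. So $U$ contains a point of its ordinary relative interior, and this point is flat.

Let $p$ be flat and $z\in Z(p)$. The function $\langle z,\cdot\rangle$ attains its maximum over $B$ at $p$. By (B1) it is constant on a neighborhood of $p$ in $B$. Form $p_t:=p-tz$ in an apartment containing $p$ and $z$. Then $\langle z,p_t\rangle=\langle z,p\rangle-t$, so $d^\infty(p_t,B)=t$ for small $t>0$ by Lemma~\ref{lem:basic}~(3). By Theorem~\ref{thm:moreau}, there is $u\in M^\infty$ with
\[
t=\langle u,p_t\rangle-f^\infty(u)\le\big(\langle u,p\rangle-f^\infty(u)\big)-t\langle u,z\rangle.
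\]
This forces $u\in Z(p)$ and $\langle u,z\rangle=-1$. Hence $p\in\ri B$, and Proposition~\ref{prop:chain} applies.
\end{proof}

In particular, the interior point assumption of~\cite[Proposition 2.28]{H22} is unnecessary.

We next replace the norm by an arbitrary $W$-invariant convex function $\phi:\RR^d\to\RR$, with ordinary conjugate $\phi^*$. For $p,q\in CM^\infty$, let $\phi(q,p)$ be the value $\phi(q-p)$ computed in an apartment containing both points. It does not depend on the apartment. It is continuous in $q$, because by (B2) any point near $q$ shares an apartment with $p$ and $q$. For a tangent vector $v$ at $x$, let $\phi(v)$ be the value of $\phi$ at the type of the ray $t\mapsto\exp_xtv$.

\begin{Thm}\label{thm:fenchel}
For every $p\in CM^\infty$,
\begin{align*}
\inf_{x\in M}\phi(\nabla(f+b_p)(x))&=\inf_{x\in M}\phi(\nabla^\infty f(x),p)=\inf_{q\in B}\phi(q,p)\\
&=\sup_{u\in CM^\infty}\big\{\langle u,p\rangle-f^\infty(u)-\phi^*(-s(u))\big\}.
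\end{align*}
\end{Thm}
The equality of the first and last terms is the form of duality introduced in~\cite{H25}; see also~\cite{DSW}. The new content is the two middle terms for $p\ne0$.
\begin{proof}
The second equality follows from Theorem~\ref{thm:symmetric} and continuity. We prove the third. Let $I:=\inf_{q\in B}\phi(q,p)$ and $k:=(f+b_p)^\infty$.

Let $q\in B$. We apply (B1) along the segment $[q,p]$ in an apartment, and then the Fenchel-Young inequality. This gives, for every $u$,
\[
-k(u)\le\langle u,p\rangle-\langle u,q\rangle\le\max_{w\in W}\langle ws(u),p-q\rangle\le\phi(q,p)+\phi^*(-s(u)).
\]
So the supremum is at most $I$.

For the converse, assume $I>-\infty$. For $0<\epsilon\le1$, let $\phi_\epsilon:=\phi+\epsilon\|\cdot\|^2/2$ and $\psi_\epsilon(\lambda):=\phi_\epsilon^*(-\lambda)$. The function $\psi_\epsilon$ is convex, differentiable, $W$-invariant, and superlinear. We regard it as a function on $CM^\infty$ through $s$. Since $k\ge-\delta(p)\|\cdot\|$, Lemma~\ref{lem:basic}~(4) shows that $k+\psi_\epsilon$ has a minimizer $u_\epsilon$.

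Let $C$ be a chamber containing $u_\epsilon$. The gradient $\nabla\psi_\epsilon$ is monotone and commutes with the reflections in $W$, so it maps $C_0$ into $C_0$. Let $v\in C$ be the point of type $\nabla\psi_\epsilon(s(u_\epsilon))$. It is the gradient of $\psi_\epsilon$ at $u_\epsilon$ in every apartment containing $C$. Given $u$, take such an apartment containing $u$. Minimality and Lemma~\ref{lem:basic}~(1) give
\[
tk(u)+\psi_\epsilon(u_\epsilon+tu)-\psi_\epsilon(u_\epsilon)\ge0\qquad(t>0).
\]
Hence $k(u)\ge-\langle u,v\rangle$. Minimality along the ray through $u_\epsilon$ gives $k(u_\epsilon)=-\langle u_\epsilon,v\rangle$.

Form $q:=p-v$ in an apartment. As in the proof of Theorem~\ref{thm:moreau}, $q\in B$. Therefore
\[
I\le\phi_\epsilon(q,p)=\phi_\epsilon(-s(v))=\langle u_\epsilon,v\rangle-\psi_\epsilon(u_\epsilon)=-k(u_\epsilon)-\psi_\epsilon(u_\epsilon).
\]
As $\epsilon$ decreases to $0$, the functions $\psi_\epsilon$ increase to $\phi^*(-\,\cdot)$. In particular $\psi_\epsilon\ge\psi_1$, so the points $u_\epsilon$ are bounded. Let $u$ be a standard accumulation point as $\epsilon\to0$. By semicontinuity, $I\le-k(u)-\psi_{\epsilon'}(u)$ for every $\epsilon'\in(0,1]$. Letting $\epsilon'\to0$ proves the third equality.

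Finally, apply the second and third equalities to the pair $(f+b_p,0)$ in place of $(f,p)$. The supremum is unchanged, and we obtain the first equality.
\end{proof}

For analytic functions, $f^\infty$ determines the asymptotic gradients exactly. The criterion is of the same kind as the one for polystability in~\cite{Mundet}.

\begin{Prop}\label{prop:analytic}
If $f$ is real analytic, then $\nabla^\infty f(M)=\ri B(f^\infty)$.
\end{Prop}
\begin{proof}
Let $x$ minimize $g:=f+b_p$, and let $z\in Z(p)$. Then $g$ is constant on the ray from $x$ to $z$. Busemann functions on $M$ are real analytic by the Iwasawa decomposition. So $g$ is constant on the whole line extending this ray. The other end $u$ of the line lies in $Z(p)$, and $\langle u,z\rangle=-1$. Hence $p\in\ri B$. The reverse inclusion is Proposition~\ref{prop:chain}.
\end{proof}

\section{Scaling problems}\label{sec:scaling}

\subsection{Operator scaling}

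Let $A=(A_1,\dots,A_m)$ be a tuple of nonzero complex $n\times n$ matrices, and let $P_n$ be the symmetric space of positive definite Hermitian matrices. A point of $CP_n^\infty$ is written $\lambda\cdot{\cal U}$, where $\lambda\in\RR^n$ is nonincreasing and ${\cal U}=(U_i)$ is a complete flag of $\CC^n$. It depends only on $\lambda$ and on those $U_i$ with $\lambda_i>\lambda_{i+1}$.

Let $\lambda,\mu$ be nonincreasing and nonnegative, each with sum $n$. The tuple $A$ is {\em $(\lambda\cdot{\cal U},\mu\cdot{\cal V})$-scalable} if
\[
\sum_kg^\dagger A_khh^\dagger A_k^\dagger g=\diag\lambda,\qquad\sum_kh^\dagger A_k^\dagger gg^\dagger A_kh=\diag\mu
\]
for nonsingular $g,h$ whose leading columns span the flags ${\cal U},{\cal V}$. It is {\em approximately} scalable if such $g,h$ satisfy these equations with arbitrarily small error~\cite{Franks,H22}.

\begin{Thm}
The tuple $A$ is approximately $(\lambda\cdot{\cal U},\mu\cdot{\cal V})$-scalable if and only if, for every $\epsilon>0$, it is $(\lambda'\cdot{\cal U}',\mu'\cdot{\cal V}')$-scalable for some data with
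\begin{itemize}
\item $\|\lambda-\lambda'\|<\epsilon$ and $\|\mu-\mu'\|<\epsilon$,
\item $U_i'=U_i$ whenever $\lambda_i>\lambda_{i+1}$, and $V_i'=V_i$ whenever $\mu_i>\mu_{i+1}$.
\end{itemize}
\end{Thm}
\begin{proof}
Let $f_A(x,y):=n\log\sum_k\trace xA_kyA_k^\dagger$ on $P_n\times P_n$, and let $p:=(\lambda\cdot{\cal U},\mu\cdot{\cal V})$. By~\cite[Proposition 3.3]{H22}, scalability means that $p$ is an asymptotic gradient of the convex function $f_A$, and approximate scalability is condition (a). By (B2), the two listed conditions describe a neighborhood base of $p$. So the claim is the equivalence of (a) and (a$'$) in Theorem~\ref{thm:symmetric}.
\end{proof}

For marginals with distinct entries, an approximate triangular scaling can therefore be replaced by an exact triangular scaling to nearby marginals.

\subsection{Group orbits}

Let $G\subseteq GL(n,\CC)$ be a connected algebraic group closed under $g\mapsto g^\dagger$. Let $\pi$ be a rational representation of $G$, with an inner product invariant under $G\cap U(n)$, and let $v$ be a nonzero vector. The Kempf-Ness function $f_v(x):=\log\langle v,\pi(x)v\rangle$ is convex and real analytic on the symmetric space $M:=G\cap P_n$. By~\cite[Proposition 3.14]{H22}, $\dom f_v^*=B(f_v^\infty)$. Combining this with Section~\ref{sec:symmetric}, we obtain the following strengthening of~\cite[Theorem 3.15]{H22}.

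\begin{Thm}
For $f=f_v$, conditions {\rm(a)}, {\rm(a$'$)}, {\rm(b)}, and {\rm(c)} are equivalent. The function $f_v+b_p$ has a minimizer if and only if $p\in\ri B(f_v^\infty)$, and these points include an open dense subset of $B(f_v^\infty)$. For every $p\in CM^\infty$,
\[
\inf_{x\in M}\|\nabla(f_v+b_p)(x)\|=d^\infty(p,\ri B(f_v^\infty)).
\]
\end{Thm}

Thus the least scaling error for a target $p$ is the distance from $p$ to the targets that can be reached exactly. By Theorem~\ref{thm:fenchel} the same holds in every $W$-invariant norm, such as the trace norm.

Two questions remain. Neither (E) nor (R) can be omitted from Theorem~\ref{thm:main}, but we do not have a condition on $X$ that is both necessary and sufficient for density alone. Also, our proofs give no bound on the location of the minimizers they produce. Such a bound for Kempf-Ness functions would be a step toward computing exact scalings.

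\end{document}
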